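\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\db}{\bar d}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\aut}{\textup{aut}}

\begin{document}
\title[Sharp Thresholds for Motif Spectral Clustering]
{Sharp Thresholds for Motif Spectral Clustering under Planted Partition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motif spectral clustering partitions a network according to the copies of a small
subgraph that it contains. The method is widely used, but its statistical theory is
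largely confined to error bounds for triangles, and the density at which it starts to
recover a planted partition has not been known. We determine this density.
For every tree motif, the method attains the information-theoretic threshold for exact
recovery in the symmetric stochastic block model. For every strictly 1-balanced motif,
a class that includes all cliques and cycles, we find its threshold with the exact
constant, also when planted copies of the motif are superimposed on the graph.
For cliques in the block model, no method that uses only the list of cliques does better.
For an arbitrary connected motif, we locate the threshold for concentration of the motif
Laplacian up to logarithmic factors and prove exact recovery above it.
\end{abstract}
\maketitle

\section{Introduction}
The groups in a network are often better described by small recurring subgraphs, or
motifs, than by single edges. Triangles in social networks are the standard example.
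\citet{BGL} and \citet{TPM} turned this observation into a clustering method: give each
pair of nodes a weight equal to the number of motif copies that contain it, and apply
spectral clustering to the weighted graph. They supported the method by Cheeger-type
inequalities. These bound the conductance of the output, but do not say when the output
is the true partition.

\subsection*{Spectral clustering and exact recovery}
For clustering based on edges, this matter is settled. Consider a stochastic block model
with $k$ equally likely blocks, and edge probabilities $a\ln n/n$ within and $b\ln n/n$
across blocks. The partition can be recovered exactly if $(\sqrt a-\sqrt b)^2>k$, and
cannot if the inequality is reversed \citep{ABH,MNS,AS}. For two blocks, this limit is
attained by the eigenvectors of the adjacency matrix \citep{AFWZ} and by those of the
normalized Laplacian \citep{DLS}. It is natural to ask for the same precision for motifs.
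\vskip0.5ex
\noindent{\it Question:} Given a motif $F$, how dense must the network be for motif
spectral clustering to classify every node correctly?

\subsection*{Clustering with motifs and hypergraphs}
The closest earlier work is that of \citet{PMC}. They introduced the superimposed
stochastic block model, in which random triangles are added to a block model, and bounded
the misclustering rate of spectral clustering based on edges and triangles. \citet{GZC}
studied higher-order spectral clustering in weighted block models. These results are
upper bounds on the error. As far as we know, a threshold for exact recovery has not been
established for any motif with more than one edge.

The copies of a motif form a hypergraph, and much is known when hyperedges are
independent. \citet{GD} proved consistency of spectral partitioning in that setting, and
\citet{KBG} and \citet{GJ} studied sharp thresholds for recovery from the matrix of pair
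counts. Copies of a motif, however, share edges and are dependent. The couplings of
\citet{Riordan} and \citet{Heckel} place an independent hypergraph inside the clique
hypergraph of a random graph, but containment alone does not control eigenvectors.

\subsection*{Contributions}
We answer the question, with exact constants, for all trees and all strictly 1-balanced
motifs. Tree motifs turn out to lose nothing: each of them attains the limit
$(\sqrt a-\sqrt b)^2=k$. A strictly 1-balanced motif has a threshold given by an explicit
exponent, which we derive in a superimposed model that contains the block model as a
special case. For triangles and two blocks with edge probabilities $p$ and $q$, the
threshold is
\[
 n^2\,p\,(p-q)^2=8\ln n .
\]
For cliques in the block model, we show that the threshold cannot be improved by any
estimator that sees only the cliques.

For an arbitrary connected motif, we prove exact recovery once the edge density exceeds
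$n^{-1/m_1(F)}$ by a logarithmic factor, where $m_1(F)$ is the maximum 1-density of $F$.
Below $n^{-1/m_1(F)}$, the motif Laplacian does not concentrate. All results concern the
plain algorithm, with no trimming, regularization or refinement.

\subsection*{Organization}
Section~\ref{sec_alg} states the algorithm and Section~\ref{sec_model} the model.
Section~\ref{sec_main} gives the main results and derives them from a sequence of lemmas.
Section~\ref{sec_cases} works out particular motifs, and Section~\ref{sec_concl}
discusses what remains open. The lemmas are proved in the appendices.

\subsection*{Notations}
A graph $H$ has $v_H$ nodes and $e_H$ edges. We write $A_{i\cdot}$ for the $i$th row of
$A$ and $\one_S$ for the indicator vector of $S$. The norm $\|\cdot\|_2$ is Euclidean or
spectral, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$, and those in
$O(\cdot)$, may depend on the motif and the fixed model parameters. An event holds
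\emph{whp} if its probability tends to one as $n\to\infty$. ``Whp $Y=o(d)$'' means that
$Y/d\to0$ in probability.

\section{Motif Spectral Clustering}
\label{sec_alg}
A \emph{motif} is a fixed connected graph $F$ with $r\ge3$ nodes, $m$ edges and $\aut(F)$
automorphisms. Its maximum 1-density is
\[
 m_1(F)=\max\Big\{\frac{e_H}{v_H-1}:H\subseteq F,\ v_H\ge2\Big\}.
\]
The motif is \emph{1-balanced} if $H=F$ attains the maximum, and \emph{strictly
1-balanced} if no other subgraph does. A strictly 1-balanced motif is 2-connected,
because the 1-density of two graphs glued at a node lies between their 1-densities.

A \emph{copy} of $F$ in a graph $G$ on $\{1,\dots,n\}$ is a subgraph isomorphic to $F$,
not necessarily induced. For $i\ne j$, let $W_{ij}$ be the number of copies that contain
both $i$ and $j$, and let $W_{ii}=0$. Let $D$ be diagonal with $D_{ii}=\sum_jW_{ij}$. The
\emph{motif Laplacian} is
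\[
 L=I-D^{-1/2}WD^{-1/2},
\]
where $(D^{-1/2})_{ii}=0$ if $D_{ii}=0$. Algorithm~\ref{alg} is the multiway method of
\citet{BGL}.

\begin{algorithm}[h]
\caption{Motif Spectral Clustering}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} Graph $G$, motif $F$, number of blocks $k$.
\STATE 1: Form the motif Laplacian $L$.
\STATE 2: Let $X\in\mathbb R^{n\times k}$ contain orthonormal eigenvectors for its $k$
smallest eigenvalues.
\STATE 3: Scale each row of $X$ to unit length, obtaining $\overline X$.
\STATE 4: Find $k$ centers for the rows of $\overline X$ by approximate $k$-means.
\STATE {\bf Output:} The partition that assigns each row to its nearest center.
\end{algorithmic}
\end{algorithm}

In Step 4 we allow any method whose cost is within a constant factor of the optimum, such
as the polynomial-time method of \citet{Kanungo}. If some node lies in no copy, its row
of $W$ vanishes and the algorithm has no basis for placing it. We count such a run as a
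failure.

\section{Planted Partition with Superimposed Motifs}
\label{sec_model}
\subsection{The model}
Fix $k\ge2$ and constants $a\ge b\ge0$ and $a'\ge b'\ge0$, with $a>b$ or $a'>b'$. Let
$\rho=\rho_n\in(0,1]$ be a sparsity factor such that the probabilities below are at most
one. The labels $\psi_1,\dots,\psi_n$ are independent and uniform in $\{1,\dots,k\}$.
Given the labels, all of the following choices are independent.
\begin{itemize}
\item Each pair of nodes is an edge of the \emph{base graph} $G_0$ with probability
$a\rho$ if its labels agree, and $b\rho$ otherwise.
\item Each copy of $F$ in the complete graph is \emph{planted} with probability
$a'\rho^m$ if all its labels agree, and $b'\rho^m$ otherwise.
\end{itemize}
We observe the simple graph $G$ that is the union of $G_0$ and the planted copies. The
case $a'=b'=0$ is the symmetric stochastic block model. For triangles, the general case
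is a simple-graph version of the model of \citet{PMC}. \emph{Exact recovery} means that
the output equals the planted partition.

Whp every block has $n/k+O(n^{2/3})$ nodes. Unless stated otherwise, we condition on such
labels. Their assignment matrix is $Z\in\{0,1\}^{n\times k}$.

\subsection{The random motif matrix}
As \citet{GD} do for hypergraphs, we index our sums by all potential hyperedges. The
indicators of base edges and of planted copies are called \emph{variables}. Each copy in
the complete graph gives two \emph{terms}. The \emph{base term} occurs if its $m$ edge
variables equal one, and the \emph{planted term} occurs if its single variable equals
one. For $i\ne j$, let $W^*_{ij}$ count the occurring terms that contain $i$ and $j$, and
let $W^*_{ii}=0$.

A copy in $G$ is \emph{irregular} if both of its terms occur or neither does. Only
irregular copies contribute to $W-W^*$, and there are none when $a'=b'=0$.

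The expected number of occurring terms at a node has order
\[
 d=n^{r-1}\rho^m .
\]
Put $\varphi(H)=n^{v_H-1}\rho^{e_H}$. If $H$ is a graph on a fixed set of nodes, the
expected number of copies $c\supseteq H$ whose remaining edges all lie in $G_0$ is
\begin{equation}\label{eq_ext}
 O(n^{r-v_H}\rho^{m-e_H})=O\big(d/\varphi(H)\big).
\end{equation}
We study three regimes.
\begin{itemize}
\item[(T)] $F$ is a tree, $a>b>0$, $a'=b'=0$ and $\rho=\ln n/n$.
\item[(S)] $F$ is strictly 1-balanced, and $\rho$ is such that $d=\ln n$.
\item[(G)] $F$ is arbitrary, $a'=b'=0$ and $\rho\ge n^{-1/m_1(F)}(\ln n)^{2m+1}$.
\end{itemize}
Let $H\subseteq F$ have at least two nodes, and let $n$ be large. In all three regimes
$\varphi(H)\ge\ln n$, and in particular $d\ge\ln n$. Moreover, for some
$\kappa=\kappa(F)\in(0,1]$,
\begin{equation}\label{eq_phi}
 \varphi(H)\ge(\ln n)^{2m+1}\ \text{ in (G)},\qquad
 \varphi(H)\ge n^{\kappa}\ \text{ in (S) if }H\ne F .
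\end{equation}

\section{Exact Recovery by Motif Spectral Clustering}
\label{sec_main}
\subsection{The main results}
For a labelling $\tau:V(F)\to\{1,\dots,k\}$, let $e(\tau)$ count the edges of $F$ whose
ends have equal labels, and set
\[
 w(\tau)=a^{e(\tau)}b^{\,m-e(\tau)}+b'+(a'-b')\one\{\tau\text{ is constant}\}.
\]
The probabilities of the two terms of a copy labelled by $\tau$ add up to
$w(\tau)\rho^m$. Define a $k\times k$ matrix $M$, and the population matrix $\Wb$, by
\[
 M_{ll'}=\frac{1}{\aut(F)k^{r-2}}\sum_{u\ne v}\ \sum_{\tau:\,\tau_u=l,\,\tau_v=l'}w(\tau),
 \qquad \Wb=\frac dn\,ZMZ^T,
\]
where $(u,v)$ runs over ordered pairs of nodes of $F$. The first lemma shows that every
motif identifies the partition at the population level.

\begin{lemma}\label{lem_pop}
For $i\neq j$, we have $\E W^*_{ij}=\Wb_{ij}+O(dn^{-4/3})$. All diagonal entries of $M$
equal some $M_{\rm in}$, all other entries equal some $M_{\rm out}$, and
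$M_{\rm in}>M_{\rm out}$.
\end{lemma}

We write $\db=d(M_{\rm in}+(k-1)M_{\rm out})/k$ for the population degree,
$\Lc=I-\Wb/\db$ for the population Laplacian, and
\[
 \lb=\frac{M_{\rm in}-M_{\rm out}}{M_{\rm in}+(k-1)M_{\rm out}}\in(0,1].
\]

Consider a copy through a node $i$ of block 1. Its \emph{score} is the number of its
other nodes in block 1, minus the number of its nodes in block 2. For a labelling $\tau$
this is $s(\tau)=|\tau^{-1}(1)|-1-|\tau^{-1}(2)|$. In regime (S), the expected number of
occurring terms at $i$ with score $s$ is $(1+O(n^{-1/3}))\gamma_s\ln n$, where
\[
 \gamma_s=\frac{1}{\aut(F)k^{r-1}}\sum_{\tau:\,s(\tau)=s}|\tau^{-1}(1)|\,w(\tau).
\]
The threshold is expressed through
\begin{equation}\label{eq_J}
 \gamma=\sum_s\gamma_s,\qquad J=\sup_{\theta\ge0}\ \sum_s\gamma_s\big(1-e^{-\theta s}\big).
\end{equation}

\begin{theorem}\label{thm_sharp}\
\begin{enumerate}[(i)]
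\item In regime \textup{(T)}, Algorithm~\ref{alg} achieves exact recovery whp if
$(\sqrt a-\sqrt b)^2>k$.
\item In regime \textup{(S)}, Algorithm~\ref{alg} achieves exact recovery whp if $J>1$.
It fails whp if $J<1$ and $\gamma\ne1$.
\item In regime \textup{(S)}, let $F=K_r$, $b>0$, $a'=b'=0$ and $J<1$. Then every
estimator that depends on $G$ only through its list of $r$-cliques fails whp, where the
probability includes the random labels.
\end{enumerate}
\end{theorem}

Part (i) is optimal among all estimators based on $G$, since none of them succeeds whp
when $(\sqrt a-\sqrt b)^2<k$ \citep{AS}. In part (ii), $\gamma=1$ is the boundary at
which nodes that lie in no copy disappear. We have $J<\gamma$ whenever $b+b'>0$, so
covering every node by copies is not enough. The next result applies to every motif.

\begin{theorem}\label{thm_general}
Let $F$ be any motif, and let $a'=b'=0$.
\begin{enumerate}[(i)]
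\item If $\rho\ge n^{-1/m_1(F)}(\ln n)^{2m+1}$, then whp $\|L-\Lc\|_2=o(1)$ and
Algorithm~\ref{alg} achieves exact recovery.
\item If $\rho=o(n^{-1/m_1(F)})$, then whp $\|L-\Lc\|_2\ge\frac1{r-1}-o(1)$. If $F$ is
also 1-balanced, then whp all but $o(n)$ nodes lie in no copy of $F$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorems~\ref{thm_sharp} and~\ref{thm_general}}
The \emph{margin} of node $i$ against a block $l\ne\psi_i$ is
\[
 \Gamma_{il}=(WZ)_{i\psi_i}-(WZ)_{il}.
\]
The argument has four steps.
\begin{enumerate}
\item No edge is shared by too many copies, which limits their dependence.
\item Consequently, $W$ is close to $\Wb$ in spectral norm.
\item The eigenvectors can be controlled entry by entry, so that the algorithm follows
the signs of the margins.
\item The smallest margin is determined by a large deviation computation.
\end{enumerate}
Lemmas~\ref{lem_local}--\ref{lem_round} hold in each of the regimes (T), (S) and (G). Let
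$\mathcal F_i$ be the $\sigma$-field generated by the variables whose edge or copy does
not contain $i$.

\begin{lemma}\label{lem_local}
There is a constant $C\ge1$ such that whp, for all $i\ne j$:
\begin{enumerate}[(a)]
\item $W_{ij}\le\Delta:=Cd/\ln n$;
\item $\E[W^*_{ij}\mid\mathcal F_i]\le Cd/n$;
\item node $i$ lies in at most $C$ irregular copies.
\end{enumerate}
\end{lemma}

At the threshold, a matrix Bernstein bound would have size $\sqrt{d\Delta\ln n}$, which
is of the same order as the signal $d$. We use a discrepancy argument instead.

\begin{lemma}\label{lem_norm}
Whp $\max_iD_{ii}=O(d)$, $\sum_i(D_{ii}-\db)^2=o(nd^2)$ and $\|W-\Wb\|_2=o(d)$.
\end{lemma}

The next lemma uses the leave-one-out idea of \citet{AFWZ}. Here a row of $W$ is not
independent of the rest of the matrix. We delete a node from the underlying graph, and
treat its row as a polynomial in the deleted variables.

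\begin{lemma}\label{lem_entry}
Suppose that $\min_iD_{ii}\ge cd$ whp. Then whp the following holds uniformly over all
solutions of $Wx=\lambda Dx$ with $\lambda\in[\lb/2,1]$ and $\|x\|_2=O(\sqrt n)$. The
vector $\bar x=\Wb x/(\lambda\db)$ satisfies
\[
 \|\bar x\|_\infty=O(1),\qquad \|x-\bar x\|_2=o(\sqrt n),\qquad
 \|W(x-\bar x)\|_\infty=o(d).
\]
\end{lemma}

\begin{lemma}\label{lem_round}
Suppose that $\min_iD_{ii}\ge cd$ whp, and fix $\epsilon>0$. Outside an event of
probability $o(1)$, Algorithm~\ref{alg} achieves exact recovery if all margins are at
least $\epsilon d$, and fails if some margin is at most $-\epsilon d$.
\end{lemma}

It remains to compute the margins.

\begin{lemma}\label{lem_GT}
In regime \textup{(G)}, whp $(WZ)_{il}=dM_{\psi_il}/k+o(d)$ uniformly in $i,l$. In regime
\textup{(T)} with $(\sqrt a-\sqrt b)^2>k$, there is $\epsilon>0$ such that whp all
margins are at least $\epsilon d$.
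\end{lemma}

\begin{lemma}\label{lem_S}
In regime \textup{(S)}, there is $\epsilon>0$ such that whp:
\begin{enumerate}[(a)]
\item if $\gamma>1$, then $\min_iD_{ii}\ge\epsilon\ln n$;
\item if $J>1$, then all margins are at least $\epsilon\ln n$;
\item if $J<1$ and $b+b'>0$, then some margin is at most $-\epsilon\ln n$;
\item if $\gamma<1$, then some node lies in no copy of $F$ in $G$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_post}
Under the assumptions of Theorem~\ref{thm_sharp}\textup{(iii)}, the posterior probability
of the planted partition, given the list of $r$-cliques, tends to zero in probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}]
Since $D_{ii}\ge\Gamma_{il}$, part (i) and the positive half of (ii) follow from
Lemmas~\ref{lem_round}, \ref{lem_GT} and~\ref{lem_S}(b). Let $J<1$. If $\gamma<1$, the
algorithm fails by Lemma~\ref{lem_S}(d). If $\gamma>1$, then $b+b'>0$, because otherwise
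only $\gamma_{r-1}$ is non-zero and $J=\gamma$. Lemma~\ref{lem_S}(a,c) and
Lemma~\ref{lem_round} then give failure.

For (iii), fix $\delta>0$. An estimator is correct with probability at most $\delta$ plus
the probability that the planted partition has posterior mass above $\delta$. The latter
is $o(1)$ by Lemma~\ref{lem_post}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_general}]
In part (i), Lemma~\ref{lem_GT} gives $D_{ii}=(1+o(1))\db$ and
$\Gamma_{il}=d(M_{\rm in}-M_{\rm out})/k+o(d)$ uniformly. Now apply
Lemmas~\ref{lem_pop}, \ref{lem_norm} and~\ref{lem_round}.

For (ii), let $H$ attain $m_1(F)$, so that $\varphi(H)\to0$. The set $S$ of nodes that
lie in a copy of $H$ has expected size $O(n\varphi(H))$, so $|S|=o(n)$ whp. If $W=0$,
then $\|L-\Lc\|_2=1+o(1)$. Otherwise let $u$ be the unit vector proportional to
$D^{1/2}\one_S$. Each copy $c$ of $F$ in $G$ has $s_c\ge2$ nodes in $S$. Hence
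\[
 u^T(I-L)u=\frac{\sum_cs_c(s_c-1)}{(r-1)\sum_cs_c}\ge\frac1{r-1},
 \qquad u^T(I-\Lc)u=O(|S|/n)=o(1).
\]
If $F$ is 1-balanced, we may take $H=F$, which gives the last claim.
\end{proof}

\section{Thresholds for Special Cases}
\label{sec_cases}
Suppose that $\gamma_s=e^{2\theta_0s}\gamma_{-s}$ for all $s>0$ and some $\theta_0\ge0$.
Then the summands $s$ and $-s$ in \eqref{eq_J} have their largest total at
$\theta=\theta_0$, and
\begin{equation}\label{eq_hell}
 J=\sum_{s>0}\big(\sqrt{\gamma_s}-\sqrt{\gamma_{-s}}\big)^2 .
\end{equation}

\subsection{Cliques in the stochastic block model}
Let $F=K_r$, $a>b>0$ and $a'=b'=0$. Exchanging labels 1 and 2 on the nodes other than
$i$ changes only the probabilities of the edges at $i$. Thus
$\gamma_s=(a/b)^s\gamma_{-s}$, and \eqref{eq_hell} applies. For triangles,
$\gamma_2=a^3/(2k^2)$ and $\gamma_1=(k-2)ab^2/k^2$.

\begin{corollary}
Let the edge probabilities be $a\rho$ and $b\rho$, with $\rho=n^{-2/3}(\ln n)^{1/3}$.
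Triangle spectral clustering achieves exact recovery whp if
\[
 a(a-b)^2+2(k-2)\,b^2(\sqrt a-\sqrt b)^2>2k^2 .
\]
Under the reverse strict inequality, every estimator based on the list of triangles fails
whp.
\end{corollary}

\subsection{Superimposed triangles}
For triangles and $k=2$, the scores are $0$ and $\pm2$, with $\gamma_2=(a^3+a')/8$ and
$\gamma_{-2}=(ab^2+b')/8$.

\begin{corollary}
For triangles and two blocks, Theorem~\ref{thm_sharp}\textup{(ii)} holds with
\[
 J=\tfrac18\Big(\sqrt{a^3+a'}-\sqrt{ab^2+b'}\Big)^2 .
\]
\end{corollary}

If $a=b>0$, the base graph is pure noise and has degrees of order $(n\ln n)^{1/3}$. Only
$O(\ln n)$ edges at a node come from planted triangles, yet the algorithm classifies
every node once $J>1$. If $a=b=0$, we obtain the constant known for the pair counts of an
independent hypergraph \citep{KBG,GJ}.

\subsection{Motifs on three and four nodes}
There are eight such motifs. Three are trees, and succeed at logarithmic average degree.
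The 4-cycle, the triangle, the diamond and $K_4$ are strictly 1-balanced. In the block
model, their sharp thresholds lie at average degrees $n^{1/4}$, $n^{1/3}$, $n^{2/5}$ and
$n^{1/2}$ respectively, each multiplied by a constant times $(\ln n)^{1/m}$. The last
motif, a triangle with a pendant edge, is covered by Theorem~\ref{thm_general} with
$m_1(F)=3/2$.

\section{Conclusion}
\label{sec_concl}
In the regimes studied here, motif spectral clustering behaves like a vote among the
nodes that share a copy with a given node. The thresholds come from the lower tail of
that vote.

\subsection*{Note on optimality}
Theorem~\ref{thm_sharp} leaves out the boundary cases $(\sqrt a-\sqrt b)^2=k$, $J=1$ and,
in the converse of part (ii), $\gamma=1$. For the remaining 1-balanced motifs,
Theorem~\ref{thm_general} determines the recovery threshold up to logarithmic factors.
For motifs that are not 1-balanced, its lower bound concerns only the Laplacian.
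\vskip0.5ex
\noindent{\it Question:} Can Algorithm~\ref{alg} achieve exact recovery for such a motif
at densities where its Laplacian does not concentrate?

\subsection*{Possible extensions}
We kept $F$ and $k$ fixed and the blocks symmetric. Unequal blocks, a growing number of
blocks, and directed or induced motifs would each require a new computation of the
margins.

\appendix
\section{Tools}
We use three published results.

\smallskip\noindent{\it Polynomial concentration} \citep{KV}. Let $Y$ be a multilinear
polynomial with non-negative coefficients and degree at most $m$, in at most $n^2$
independent Bernoulli variables. Let $E'$ be the largest expectation of a partial
derivative $\partial_AY$ with $A\ne\emptyset$, and let $E_0=\max(\E Y,E')$. For each
fixed $K$, with probability at least $1-n^{-K}$,
\begin{equation}\label{eq_KV}
 |Y-\E Y|\le C_{K,m}\sqrt{E_0E'}\,(\ln n)^m .
\end{equation}

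\smallskip\noindent{\it Discrepancy and norm} \citep[Lemma 3.3]{BL}. Let $A$ be symmetric
with zero diagonal and absolute row sums at most $R$. Suppose that
$|\one_S^TA\one_T|\le\alpha\sqrt{|S||T|}$ for all disjoint $S,T$, where $0<\alpha\le R$.
Then $\|A\|_2=O(\alpha(1+\ln(R/\alpha)))$.

\smallskip\noindent{\it The inequalities of Harris and Janson} \citep[Chapter 2]{JLR}.
Decreasing events in independent Bernoulli variables are positively correlated. Suppose
that event $t$ asks all variables in a set $V_t$ to equal one, and has probability
$\pi_t$. Then
\[
 \prod_t(1-\pi_t)\le\P(\text{none occurs})\le
 \exp\Big(-\sum_t\pi_t+\sum_{t\ne t':\,V_t\cap V_{t'}\ne\emptyset}\P(t,t'\text{ occur})\Big).
\]

We also need a variant of a tail bound of \citet{Warnke}, and include its short proof.

\begin{lemma}\label{lem_tail}
In the preceding setting, let $1\le|V_t|\le m$. Let
$Y=\sum_tw_t\one\{t\text{ occurs}\}$ with $w_t\ge0$ and $\E Y\le\mu$. Let $\mathcal B$ be
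the event that, for every variable, the occurring $t$ that use it have total weight at
most $\ell$. Then for $x>0$,
\[
 \P(Y\ge\mu+2x,\ \mathcal B)\le(1+x/\mu)^{-x/(m\ell)} .
\]
\end{lemma}
\begin{proof}
Put $h=\lceil x/(m\ell)\rceil$. Let $Y_h$ be the sum of $w_{t_1}\cdots w_{t_h}$ over
ordered tuples of occurring events with pairwise disjoint variable sets. By independence,
$\E Y_h\le\mu^h$. On $\mathcal B$, fewer than $h$ chosen events exclude weight at most
$(h-1)m\ell\le x$ from the next choice. So $Y\ge\mu+2x$ forces $Y_h\ge(\mu+x)^h$, and
Markov's inequality applies.
\end{proof}

A base edge $ij$ is used by at most $W_{ij}$ occurring terms, and a planted variable by
at most one. So for sums of terms with bounded weights, Lemma~\ref{lem_local}(a) implies
$\mathcal B$ with $\ell=O(d/\ln n)$, simultaneously for all such sums.

\section{Proofs for Lemmas in Section~\ref{sec_main}}

\subsection{Proof of Lemma~\ref{lem_pop}}
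Each copy arises from $\aut(F)$ injections of $V(F)$. There are
$(1+O(n^{-1/3}))(n/k)^{r-2}$ injections that send $u$ to $i$ and $v$ to $j$ and have a
given compatible labelling. This proves the first claim. The form of $M$ follows by
permuting labels.

Expand $\prod_{xy\in E(F)}(b+(a-b)\one\{\tau_x=\tau_y\})$ over subsets $A\subseteq E(F)$,
as in the random-cluster representation of the Potts model. This writes $w$ as a
non-negative combination of the indicators that $\tau$ is constant on the components of
$(V(F),A)$. The planted part of $w$ adds to the coefficients of $A=\emptyset$ and
$A=E(F)$. If $u$ and $v$ lie in different components, the indicator contributes equally
to $M_{11}$ and $M_{12}$. Otherwise it contributes only to $M_{11}$. Since $F$ is
connected and $A=E(F)$ has coefficient $(a-b)^m+a'-b'>0$, we get $M_{11}>M_{12}$.

\subsection{Proof of Lemma~\ref{lem_local}}
\label{app_local}
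\emph{Regime (T).} Whp $G$ has maximum degree $O(\ln n)$. By a first moment bound, whp no
subgraph on at most $3r$ nodes has more edges than nodes. Two nodes are then joined by at
most two paths of length less than $r$. A copy through $i$ and $j$ contains such a path,
and is grown from it by adding at most $r-2$ nodes, each adjacent to an earlier one.
Hence $W_{ij}=O((\ln n)^{r-2})$, which is (a).

If $u\in V(F)$ has degree $t$, the forest $F-u$ has $O(n^{t-1}(\ln n)^{r-1-t})$
embeddings in $G-i$ that cover $j$. Each extends to $i$ with probability $O(\rho^t)$.
This gives (b), and (c) is vacuous.

\emph{Part (b) in (G) and (S).} Planted terms contribute $O(d/n)$. Base terms contribute
a polynomial in the edges of $G_0-i$ with mean $O(d/n)$. Take its derivative in a
non-empty edge set $A$, and let $H$ consist of $A$ and the node $j$. Unless the
derivative vanishes, $H$ is isomorphic to a proper subgraph of $F$, because it misses
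$i$. Applying \eqref{eq_ext} to $H$ together with the isolated node $i$, we bound the
expected derivative by $O(d/(n\varphi(H)))$. By \eqref{eq_phi} and \eqref{eq_KV}, whp
\begin{equation}\label{eq_cond}
 \E[W^*_{ij}\mid\mathcal F_i]=\E W^*_{ij}+o(d/n)\quad\text{uniformly in }i\ne j .
\end{equation}

\emph{Part (a) in (G).} By \eqref{eq_ext} and \eqref{eq_phi}, the polynomial $W_{ij}$ and
all its derivatives have expectation $O(d/(\ln n)^{2m+1})$. Apply \eqref{eq_KV}. Again
(c) is vacuous.

\emph{Parts (a) and (c) in (S).} A \emph{configuration} is a set of variables together
with a root set $R=\{i\}$ or $\{i,j\}$. Its graph is the union of $R$, its base edges and
its planted copies. If it has $v$ non-root nodes, $e$ edge variables and $f$ planted
variables, its \emph{weight} is $n^v\rho^{e+mf}$. Configurations of bounded size have
boundedly many isomorphism types. For a given type and root set, the probability that
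some configuration is present is at most a constant times the weight. So, for any fixed
size bound, whp no configuration of weight at most $n^{-5/2}$ is present.

Suppose that more than $C$ copies in $G$ contain $R=\{i,j\}$, or that more than $C$
irregular copies contain $R=\{i\}$. We start from $R$ and perform $\lceil3/\kappa\rceil$
steps. In each step we choose one of these copies, $c$, that is not contained in the
current graph. This is possible for large $C$, because the current graph has bounded
size. Let $H\ne c$ be the intersection of $c$ with the current graph.

Adding the missing edges of $c$ as edge variables would multiply the weight by
$d/\varphi(H)$. This factor is at most $n^{-\kappa}\ln n$ if $v_H\ge2$, and equals
$\ln n$ if $H=\{i\}$. We add the missing edges that lie in $G_0$, and assign each other
missing edge to a planted copy that contains it. If a planted copy $g$ is assigned the
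edges of a subgraph $H_g$, we add the variable $g$ in their place. This multiplies the
weight by at most
\[
 n^{r-v_{H_g}}\rho^{m-e_{H_g}}=d/\varphi(H_g),
\]
which is at most one, and at most $n^{-\kappa}\ln n$ if $g\ne c$.

If $H=\{i\}$, then $c$ is irregular and all its edges are missing. Either some $g\ne c$
is used, or $c$ is both planted and contained in $G_0$. In the latter case we also add
its planted variable, which gives a factor $\rho^m\le n^{-\kappa}\ln n$. So every step
multiplies the weight by at most $n^{-\kappa}(\ln n)^2$. We end with a present
configuration of bounded size and weight at most $n^{-3+o(1)}$, which whp does not exist.

\subsection{Proof of Lemma~\ref{lem_norm}}
By Lemma~\ref{lem_local}(c), $W-W^*$ has absolute row sums $O(1)$. By
Lemma~\ref{lem_pop}, $\E W^*-\Wb$ has absolute row sums $o(d)$. It suffices to study
$W^*$ and $A=W^*-\E W^*$.

Apply Lemma~\ref{lem_tail} to a row sum of $W^*$, with $\mu=O(d)$ and $x=Kd$ for a large
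constant $K$. The bound is at most $n^{-2}$, so whp all row sums are $O(d)$. By
\eqref{eq_ext} and $\varphi(H)\ge\ln n$, a row sum has variance $O(d^2/\ln n)$. Its mean
is $\db+o(d)$. Markov's inequality gives the second claim, and also
$\one^TA\one=o(nd)$ whp.

Fix a small $\delta>0$. Let $S,T$ be node sets with $t=\max(|S|,|T|)\ge1$. The sum
$\one_S^TW^*\one_T$ has weights at most $r^2$ and mean at most $Cdt^2/n$. By
Lemma~\ref{lem_tail}, the probability that Lemma~\ref{lem_local}(a) holds and
$\one_S^TA\one_T\ge2\delta dt$ is at most
\[
 \Big(1+\frac{\delta n}{Ct}\Big)^{-c\delta t\ln n}\le
 \Big(\frac{en}{t}\Big)^{-c'\delta^2t\ln n}.
\]
There are at most $(en/t)^{2t}$ such pairs. So whp $\one_S^TA\one_T\le2\delta dt$ for all
$S,T$. It follows that
\[
 \one_S^TA\one_T=\one^TA\one-\one_{S^c}^TA\one-\one_S^TA\one_{T^c}\ge-5\delta dn .
\]
Also $\one_S^TA\one_T\ge-Cdt^2/n$, because $W^*\ge0$. Using the first lower bound for
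$t\ge\sqrt\delta\,n$ and the second otherwise, we get
$|\one_S^TA\one_T|\le C\sqrt\delta\,d\max(|S|,|T|)$. The row sums give
$|\one_S^TA\one_T|\le Cd\min(|S|,|T|)$. The geometric mean of these bounds is
$C\delta^{1/4}d\sqrt{|S||T|}$. By the lemma of Bilu and Linial,
$\|A\|_2=O(\delta^{1/4}\ln(1/\delta)\,d)$ whp, and $\delta$ was arbitrary.

\subsection{Proof of Lemma~\ref{lem_entry}}
Put $N=W-\Wb$. We use the conclusions of Lemmas~\ref{lem_local} and~\ref{lem_norm} and
the lower bound on the degrees. They give $\lambda D-N\succeq cdI$ for all
$\lambda\in[\lb/2,1]$. For a column $z$ of $Z$, define
\[
 y=y(\lambda,z)=\lambda\db\,(\lambda D-N)^{-1}z .
\]
Since $(\lambda D-N)(y-z)=\lambda(\db I-D)z+Nz$, we have
\begin{equation}\label{eq_l2}
 \|y-z\|_2=o(\sqrt n).
\end{equation}
We shall prove that whp, uniformly in $\lambda$ and $z$,
\begin{equation}\label{eq_goal}
 \max_i\sum_jW_{ij}|y_j-z_j|=o(d).
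\end{equation}
This suffices. The vector $\bar x$ is constant on blocks, and is bounded because the
entries of $\Wb$ are $O(d/n)$. Also $(\lambda D-N)x=\lambda\db\,\bar x$, so $x-\bar x$ is
a combination of the $k$ vectors $y-z$ with bounded coefficients.

The map $\lambda\mapsto y$ is $O(\sqrt n)$-Lipschitz in the Euclidean norm. In proving
\eqref{eq_goal}, we may thus restrict $\lambda$ to a deterministic grid of spacing $1/n$.

\emph{Deleting a node.} Fix $i$, and let $G^{(i)}$ be the graph on the other nodes that
is generated by the variables in $\mathcal F_i$. Let $W^{(i)}$ and $D^{(i)}$ be its motif
and degree matrices. A subscript $-i$ denotes deletion of index $i$. Define
\[
 B^{(i)}=\lambda D^{(i)}-W^{(i)}+\Wb_{-i},\qquad
 y^{(i)}=\lambda\db\,(B^{(i)})^{-1}z_{-i},
\]
with $y^{(i)}=0$ if $B^{(i)}$ is singular. This vector is $\mathcal F_i$-measurable.

A copy in $G$ that is absent from $G^{(i)}$ either contains $i$, or is irregular and
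meets a planted copy through $i$. There are $O(d)$ such copies, and a node $j\ne i$ lies
in $O(\Delta)$ of them. Hence $h_j=D_{jj}-D^{(i)}_{jj}$ satisfies
\[
 \|h\|_\infty=O(\Delta),\qquad \|h\|_1=O(d),\qquad \|h\|_2=O(\sqrt{d\Delta}).
\]
Row $j$ of the symmetric matrix $T=(\lambda D-N)_{-i}-B^{(i)}$ has absolute sum at most
$2h_j$. In particular, $B^{(i)}\succeq c'dI$. The defining equations give
\[
 B^{(i)}(y_{-i}-y^{(i)})=(N_{ji})_{j\ne i}\,y_i-Ty_{-i}.
\]
Both $\|W_{i\cdot}\|_2$ and $\|N_{i\cdot}\|_2$ are $O(\sqrt{d\Delta})$. Therefore
\begin{equation}\label{eq_loo}
 \|y_{-i}-y^{(i)}\|_2=O\big(\sqrt{\Delta/d}\,\big)\|y\|_\infty=o(1)\|y\|_\infty .
\end{equation}

\emph{Restoring the node.} For $j\ne i$, put
$u_j=|y^{(i)}_j-z_j|/(1+\|y^{(i)}\|_\infty)\in[0,1]$. By \eqref{eq_l2}, \eqref{eq_loo}
and $\|y\|_\infty\le\|y\|_2=O(\sqrt n)$, we have $\sum_ju_j=o(n)$ uniformly. By
Lemma~\ref{lem_local}(b), the sum $Y=\sum_jW^*_{ij}u_j$ has conditional mean $o(d)$ given
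$\mathcal F_i$.

Given $\mathcal F_i$, the sum $Y$ has the form of Lemma~\ref{lem_tail} in the remaining
variables, with weights at most $r$. For fixed $\delta,\eta>0$, the probability that
\[
 \E[Y\mid\mathcal F_i]\le\eta d,\qquad \max_jW_{ij}\le\Delta,\qquad Y\ge(\eta+2\delta)d
\]
all hold is therefore at most $(1+\delta/\eta)^{-c\delta\ln n}$. This is below $n^{-3}$
if $\eta\le\delta$ is small enough. There are $O(n^2)$ triples $(i,\lambda,z)$, so whp
$Y=o(d)$ for all of them. Replacing $W^*$ by $W$ changes $Y$ by $O(1)$. With
\eqref{eq_loo} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq_row}
 \sum_jW_{ij}|y_j-z_j|\le o(d)(1+\|y^{(i)}\|_\infty)+O(\Delta)\|y\|_\infty
 =o(d)(1+\|y\|_\infty).
\end{equation}
Finally,
\[
 \lambda D_{ii}y_i=\lambda\db z_i+(Wz)_i-(\Wb y)_i+(W(y-z))_i ,
\]
and the first three summands are $O(d)$. So
$\|y\|_\infty\le O(1)+o(1)\|y\|_\infty$, which gives $\|y\|_\infty=O(1)$. Now
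\eqref{eq_row} yields \eqref{eq_goal}.

\subsection{Proof of Lemma~\ref{lem_round}}
By Lemma~\ref{lem_norm}, $Z^TDZ=(n\db/k)(I+o(1))$, and
$x^TWx\ge(\lb-o(1))x^TDx$ for every $x$ that is constant on blocks. By the
Courant--Fischer theorem, the $k$ largest eigenvalues of $I-L$ lie in $[\lb/2,1]$.
Collect them in a diagonal matrix $\Lambda$, and put $U=\sqrt{n\db/k}\,D^{-1/2}X$. Then
$WU=DU\Lambda$, and the rows of $U$ and $X$ have the same directions.

Apply Lemma~\ref{lem_entry} to the columns of $U$, and write
$\Wb U\Lambda^{-1}/\db=ZQ$. The $k\times k$ matrix $Q$ is bounded, and
$\|U-ZQ\|_F=o(\sqrt n)$. Since $U^TDU=(n\db/k)I$, we get $Q^TQ=I+o(1)$. Substituting
$Z^TU=(n/k)(Q+o(1))$ in the definition of $Q$ gives
\[
 Q\Lambda=PQ+o(1),\qquad P=\lb I+(1-\lb)\one\one^T/k .
\]
Let $\omega_i=(WZ)_{i\cdot}/D_{ii}$, which is a probability vector, and let
$\zeta_i=\omega_iP^{-1}$. The last bound of Lemma~\ref{lem_entry} shows that, uniformly
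in $i$,
\[
 U_{i\cdot}=\omega_iQ\Lambda^{-1}+o(1)=\zeta_iQ+o(1).
\]
After changing $Q$ by $o(1)$, we may assume that it is orthogonal. The entries of
$\zeta_i$ are bounded and sum to one, so $k^{-1/2}\le\|\zeta_i\|_2\le C$.

As in the row normalization step of \citet{GD},
$\|\overline X-ZQ\|_F\le2\|U-ZQ\|_F=o(\sqrt n)$. The optimal $k$-means cost is thus
$o(n)$, and so is the cost of the centers found in Step 4. Most rows of block $l$ are
within $o(1)$ of $Q_{l\cdot}$, so some center is as well. The rows of $Q$ are
orthonormal, so the centers can be numbered as $c_l=Q_{l\cdot}+o(1)$. Most nodes of block
$l$ are then assigned to $c_l$. For every $i$ and $l\ne\psi_i$,
\[
 \|\overline X_{i\cdot}-c_l\|_2^2-\|\overline X_{i\cdot}-c_{\psi_i}\|_2^2
 =\frac{2\,\Gamma_{il}}{\lb D_{ii}\|\zeta_i\|_2}+o(1).
\]
Since $D_{ii}=O(d)$, both claims follow.

\subsection{Proof of Lemma~\ref{lem_GT}}
In regime (G), the polynomial $(WZ)_{il}$ has mean $dM_{\psi_il}/k+o(d)$. Its derivatives
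have expectation $O(d/(\ln n)^{2m+1})$, so \eqref{eq_KV} gives the claim.

In regime (T), let $\nu_{il}\ln n$ be the number of neighbors of $i$ in block $l$. For
$l\ne\psi_i$, the Chernoff bound with $\theta=\frac12\ln(a/b)$ gives
\[
 \P(\nu_{i\psi_i}-\nu_{il}\le\epsilon_0)\le
 n^{\theta\epsilon_0-(\sqrt a-\sqrt b)^2/k+o(1)} .
\]
For a small $\epsilon_0>0$, whp all these differences exceed $\epsilon_0$.

Let $B_{ll'}=a/k$ if $l=l'$, and $b/k$ otherwise. Fix $\delta>0$, and call $j$
\emph{atypical} if $|\nu_{jl}-B_{\psi_jl}|>\delta$ for some $l$. We claim that, for some
$K=K(\delta)$, whp every node has fewer than $K$ atypical nodes within distance $r$.
Otherwise $G$ contains a tree on at most $Kr+1$ nodes, $K$ of which are atypical. The
expected number of trees of this size is $n^{1+o(1)}$. The edges that join $K$ chosen
nodes of a tree to nodes outside it are independent of each other and of the tree. So all
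$K$ nodes are atypical with probability at most $n^{-c(\delta)K}$, and $K>2/c(\delta)$
suffices.

Now embed $F$ outwards from a node $u$ that is sent to $i$. By
Lemma~\ref{lem_local}(a), only $o(d)$ embeddings use an atypical node other than $i$.
Hence the number of embeddings with labelling $\tau$ is
\[
 d\Big(\prod_{v\sim u}\nu_{i\tau_v}\prod_{xy\in E(F-u)}B_{\tau_x\tau_y}+O(\delta)+o(1)\Big).
\]
The matrix $B$ has row sums $\beta=(a+(k-1)b)/k$. It multiplies vectors with zero sum by
$\beta\chi$, where $\chi=(a-b)/(k\beta)>0$. Put $|\nu_i|=\sum_l\nu_{il}$. Summing over
$\tau$ and $u$ shows that, up to $O(\delta)+o(1)$, the ratio $\Gamma_{il}/d$ equals
\[
 \frac{\nu_{i\psi_i}-\nu_{il}}{\aut(F)}\sum_{u\in V(F)}
 |\nu_i|^{\deg u-1}\beta^{\,r-1-\deg u}\sum_{v\ne u}\chi^{\,\mathrm{dist}(u,v)-1}.
\]
All summands are non-negative, and a leaf $u$ contributes at least $\beta^{r-2}$. Taking
$\delta$ small completes the proof.

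\subsection{Proof of Lemma~\ref{lem_S}}
\label{app_S}
By symmetry, we consider a node $i$ of block 1 and its margin against block 2. Let
$\pi_t$ be the probability of term $t$. Up to $O(1)$, the margin is the total score of
the occurring terms at $i$. We use three consequences of \eqref{eq_ext} and
\eqref{eq_phi}.
\begin{enumerate}
\item[(F1)] The terms at $i$ that meet a given set of $O(\ln n)$ other nodes have total
probability $O((\ln n)^2/n)$.
\item[(F2)] The expected number of pairs of occurring terms at $i$ that share another
node is at most $n^{-\kappa+o(1)}$.
\item[(F3)] Condition on $O(\ln n)$ given edges lying in $G_0$. The expected number of
occurring base terms with some, but not all, of their edges among them is at most
$n^{-\kappa+o(1)}$.
\end{enumerate}
For a vector $\mathbf n=(n_s)$ of counts with total $O(\ln n)$, put
\[
 P(\mathbf n)=n^{-\gamma}\prod_s\frac{(\gamma_s\ln n)^{n_s}}{n_s!}.
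\]
This is the probability that independent Poisson variables $N_s$ with means
$\gamma_s\ln n$ take the values $n_s$.

\emph{Parts (a) and (b).} We follow the maximal family method of \citet{Spencer}. By
Lemma~\ref{lem_local}(a), a node $j\ne i$ lies in $O(1)$ occurring terms at $i$. If many
occurring terms belong to pairs as in (F2), we can therefore choose
$\lceil2/\kappa\rceil$ such pairs that meet each other only in $i$. These use disjoint
variables, so this has probability at most $n^{-2+o(1)}$. Thus whp, at every node $i$,
each maximal family of occurring terms at $i$ with disjoint variable sets omits $O(1)$
of the occurring terms at $i$. It has $O(\ln n)$ members by Lemma~\ref{lem_norm}.

A fixed family $\Jc$ of this size occurs with probability $\prod_{t\in\Jc}\pi_t$. It is
maximal only if no term at $i$ that avoids its variables occurs. That event is
independent of $\Jc$, and has probability at most $(1+o(1))n^{-\gamma}$ by Janson's
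inequality, (F1) and (F2). Summing over $\Jc$, the probability of a maximal family with
score counts $\mathbf n$ is at most $(1+o(1))P(\mathbf n)$.

If $\gamma>1$, then $\P(\sum_sN_s\le\epsilon\ln n)=o(1/n)$ for small $\epsilon$. If
$J>1$, then for a suitable $\theta$ and small $\epsilon$,
\[
 \P\Big(\sum_ssN_s\le2\epsilon\ln n\Big)\le
 n^{2\theta\epsilon-\sum_s\gamma_s(1-e^{-\theta s})}=o(1/n).
\]
Union bounds over nodes and blocks give (a) and (b).

\emph{A second moment estimate.} Fix $\mathbf n$, with $n_s=0$ whenever $\gamma_s=0$. A
\emph{sunflower} at $i$ is a family of terms at $i$, any two of which share only the node
$i$. Let $A_i$ be the event that the occurring terms at $i$ form a sunflower with score
counts $\mathbf n$, and that no other occurring term shares a variable with it. We claim
that
\begin{equation}\label{eq_many}
 nP(\mathbf n)\to\infty\quad\Longrightarrow\quad
 \sum_{i:\,\psi_i=1}\one\{A_i\}=(1+o(1))\frac nkP(\mathbf n)\ \text{ whp}.
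\end{equation}

By (F1), the sum of $\prod_{t\in\Jc}\pi_t$ over such sunflowers $\Jc$ is
$(1+o(1))n^\gamma P(\mathbf n)$. Condition on the occurrence of $\Jc$. Since $F$ is
2-connected, every term outside $\Jc$ has a variable outside $\Jc$, and hence has
conditional probability $O(\rho)$. By (F3), the terms that $A_i$ forbids have total
conditional probability at most $\gamma\ln n+o(1)$. Harris's inequality and the upper
bound above now give $\P(A_i)=(1+o(1))P(\mathbf n)$.

On $A_i\cap A_{i'}$, the two sunflowers have at most one common term, and their distinct
terms have disjoint variables. Pairs of sunflowers without a common term have total
probability at most $(1+o(1))n^{2\gamma}P(\mathbf n)^2$. A common term contains both $i$
and $i'$, and $n_s=O(\gamma_s\ln n)$. So the remaining pairs contribute at most
$O(\ln n/n)$ times this bound. Furthermore, no term at $i$ or $i'$ that avoids the
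variables of both sunflowers may occur. By Janson's inequality, (F1) and (F3), this has
probability at most $(1+o(1))n^{-2\gamma}$. Hence
$\P(A_i\cap A_{i'})\le(1+o(1))P(\mathbf n)^2$, and Chebyshev's inequality proves
\eqref{eq_many}.

\emph{Part (c).} Since $b+b'>0$, we have $\gamma_{-(r-1)}>0$. The function in
\eqref{eq_J} is thus strictly concave and tends to $-\infty$. Its slope at zero is
$\sum_ss\gamma_s=(M_{\rm in}-M_{\rm out})/k>0$. So it has a maximizer $\theta^*>0$, and
$\sum_ss\gamma_se^{-\theta s}$ is zero at $\theta^*$ and negative beyond it. Take
$\theta>\theta^*$ and $n_s=\lfloor\gamma_se^{-\theta s}\ln n\rfloor$. Then, for some
$\epsilon>0$,
\begin{equation}\label{eq_tilt}
 \sum_ssn_s\le-2\epsilon\ln n,\qquad
 P(\mathbf n)=n^{-\sum_s\gamma_s(1-e^{-\theta s}-\theta se^{-\theta s})+o(1)} .
\end{equation}
The sum in the exponent tends to $J<1$ as $\theta\downarrow\theta^*$. For $\theta$ close
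to $\theta^*$, \eqref{eq_many} therefore gives (c).

\emph{Part (d).} Take $\mathbf n=0$, so that $P(\mathbf n)=n^{-\gamma}$ and $A_i$ is a
decreasing event. Let $A_i'$ be the increasing event that some copy $c$ in $G$ contains
$i$ and has an edge in a planted copy $g\ne c$. One step of the construction in
Section~\ref{app_local}, with that edge assigned to $g$, shows that
$\P(A_i')=O(n^{-\kappa}(\ln n)^2)$. By Harris's inequality,
$\P(A_i\cap A_i')=o(\P(A_i))$. By \eqref{eq_many} and Markov's inequality, whp some $i$
satisfies $A_i$ but not $A_i'$. That node lies in no copy.

\subsection{Proof of Lemma~\ref{lem_post}}
Let $\Kc$ be the list of $r$-cliques, and $\Kc_i$ the list of those through $i$. For $i$
in block 1, let $\psi^i$ be the labelling obtained by moving $i$ to block 2. Define the
likelihood ratio
\[
 R_i=\frac{\P_{\psi^i}(\Kc_i\mid G-i)}{\P_{\psi}(\Kc_i\mid G-i)} .
\]
The graph $G-i$ has the same law under both labellings, and together with $\Kc_i$ it
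determines $\Kc$. Hence $\E_\psi[R_i\mid\Kc]=\P_{\psi^i}(\Kc)/\P_\psi(\Kc)$. The
partitions given by $\psi$ and the $\psi^i$ are distinct and equally likely a priori. So
the planted partition has posterior probability at most
\[
 \Big(1+\E_\psi\Big[\sum_iR_i\,\Big|\,\Kc\Big]\Big)^{-1}
 \le\E_\psi\Big[\Big(1+\sum_iR_i\Big)^{-1}\,\Big|\,\Kc\Big].
\]
It suffices to show that $\sum_iR_i\to\infty$ in probability. Choose $\mathbf n$ as in
\eqref{eq_tilt}. By \eqref{eq_many}, it is enough that whp $R_i\ge1$ whenever $A_i$
holds.

Call an $(r-1)$-clique of $G-i$ a \emph{candidate}. It is \emph{completed} if $i$ is
joined to all its nodes. By \eqref{eq_cond}, whp the conditional expected number of
completed candidates is $(\gamma+o(1))\ln n$ for every $i$. The same proof gives the same
value when the edges at $i$ follow $\psi^i$.

Next, let $S$ be a set of $t$ nodes other than $i$, with $1\le t\le r-2$. Apply
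\eqref{eq_KV} to the number of ways to extend $S$ to a candidate, ignoring edges inside
$S$. A derivative that spans $u$ nodes together with $S$ has expectation
$O(n^{r-1-u}\rho^{\binom{r-1}2-\binom u2})$, and $u=t$ also bounds the mean. After
multiplication by $\rho^{r-1-t}$, this is $O(\rho^{u-t}d/\varphi(K_{u+1}))$. For
$u\le r-2$ this is at most $n^{-\kappa+o(1)}$ by \eqref{eq_phi}. For $u=r-1$ it is
$O(\rho)$, and $\rho\le n^{-\kappa}\ln n$ by \eqref{eq_phi} applied to $F$ minus an edge.
Thus whp, for all $i$ and $S$,
\begin{equation}\label{eq_cand}
 \#\{\text{candidates containing }S\}\cdot\rho^{\,r-1-|S|}\le n^{-\kappa+o(1)} .
\end{equation}

Suppose that $A_i$ holds, and let $V_i$ be the set of the $O(\ln n)$ other nodes of its
sunflower. Under either labelling, the conditional probability of $\Kc_i$ is a product of
two factors. The first is the probability that $i$ is joined to all of $V_i$. By
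\eqref{eq_tilt}, its value under $\psi^i$ divided by its value under $\psi$ is
\[
 (b/a)^{\sum_ssn_s}\ge(a/b)^{2\epsilon\ln n}.
\]
The second is the probability, given these edges, that no further candidate is completed.
On $A_i$, no further candidate lies inside $V_i$. By \eqref{eq_cand}, those that meet
$V_i$ have total conditional probability $o(1)$. For the other candidates, the sum over
intersecting pairs in Janson's inequality is $o(1)$, again by \eqref{eq_cand}. The
inequalities of Harris and Janson show that the second factor is $n^{-\gamma+o(1)}$ under
both labellings. Hence $R_i\ge n^{2\epsilon\ln(a/b)-o(1)}\ge1$, as required.

\end{document}
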